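\documentclass[12pt]{article}
\usepackage{fullpage,times,bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\rv}[1]{\bm{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eRad}{\widehat{\Rad}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bmu}{\bar{\mu}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Learning from weakly dependent data at an additive cost,\\ through the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known generalization bounds for data sampled on a network pay for dependence by multiplying the complexity of the hypothesis class by a factor that diverges at the high-temperature threshold. We show that, under the log-influence condition of Dagan, Daskalakis, Dikkala and Jayanti, the cost is additive and does not depend on the class, and we determine its order at every temperature. For $m$ examples with log-coefficient $\alpha<1$, the generalization gap of any bounded loss class equals its i.i.d.~value, with leading constant one, up to $O(1/\sqrt{(1-\alpha)m})$. Uniform convergence persists at the critical value $\alpha=1$, where the cost is $m^{-1/4}$, and beyond it an error floor of order $\sqrt{\alpha-1}$ appears. For VC dimension $d$ and $\alpha\le1$, the agnostic sample complexity is $\Theta\big(d/\ve^2+\log(1/\delta)/(\ve^2\max\{1-\alpha,\ve^2\})\big)$. The best previous bound was $O\big((d+\log(1/\delta))/((1-\alpha)\ve^2)\big)$.
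\end{abstract}

\section{Introduction}

A learner sees a training set $\rv S$ of $m$ examples and is judged on a fresh example from a distribution $D$. How far the training loss $L_{\rv S}(h)$ can be trusted as a proxy for the test loss $L_D(h)$ is measured by the generalization gap $\sup_{h\in\cH}|L_{\rv S}(h)-L_D(h)|$ of the hypothesis class $\cH$. For independent examples this quantity is well understood. Examples collected at the nodes of a network, however, influence one another, and they have no time order along which correlations could be assumed to decay.

\citet{DDDJ} proposed to treat such data by bounding the total influence on each example. Their uniform convergence theorem (Theorem~5.3 there) measures influence by a \emph{log-coefficient} $\alpha$, which for a pairwise Markov random field is at most the inverse temperature. For $\alpha<1/2$ it bounds the gap by a multiple of the Gaussian complexity of the class, and they suggest that the right threshold is $1$. For binary classes of VC dimension $d$, \citet{CLW} recently proved the rate $\sqrt{d/((1-a)m)}$ whenever the Dobrushin coefficient is at most $a<1$. This covers every $\alpha<1$, and they show that it is optimal under Dobrushin's condition.

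In both results the cost of dependence \emph{multiplies} the complexity of the class, as if only a fraction of the sample were usable, and the fraction vanishes at the threshold. We show that under the log-coefficient no such loss occurs. The complexity of the class enters exactly as it does for $m$ independent examples. Dependence contributes a separate term, which is the same for all classes and still tends to zero at the threshold.

\subsection{Our Results}

\noindent\textbf{Setting:} As in \citet{DDDJ}, all examples have marginal $D$ and their joint law has log-coefficient at most $\alpha$. The domain and the interaction structure are arbitrary. At confidence $1-e^{-t}$, with $1\le t\le m$, the cost of dependence is described by
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\min\left\{\frac{t}{(1-\alpha)_+},\ \sqrt{mt}\right\}+m(\alpha-1)_+ ,
\end{equation}
where $x_+=\max\{x,0\}$ and $t/0=\infty$. Note that $\Lambda(t)\ge t$, with equality at $\alpha=0$.

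Our main result, Theorem~\ref{thm:main}, is a two-sided comparison with independent data.

\begin{informal}[Uniform Convergence at an Additive Cost]
Let $\cH$ be any class with losses in $[-1,1]$, and let $\Delta^*$ be its expected generalization gap on $m$ i.i.d.~examples from $D$. For every $\alpha\ge0$, with probability at least $1-e^{-t}$,
\[
\sup_{h\in\cH}|L_{\rv S}(h)-L_D(h)|=\Delta^*\pm O\left(\sqrt{\Lambda(t)/m}\right).
\]
\end{informal}

At constant confidence the additive term has three regimes:
\[
\sqrt{\Lambda(1)/m}\ \asymp\
\begin{cases}
((1-\alpha)m)^{-1/2} & \text{if }\alpha\le 1-m^{-1/2},\\
m^{-1/4} & \text{if }|\alpha-1|\le m^{-1/2},\\
(\alpha-1)^{1/2} & \text{if }\alpha\ge1+m^{-1/2}.
\end{cases}
\]
Our second result, Theorem~\ref{thm:minimax}, shows that no learner can do better in any of them.

\begin{informal}[Minimax Rate at Every Temperature]
For every binary class of VC dimension $d\ge1$, the optimal agnostic excess risk at confidence $1-e^{-t}$ is $\Theta\big(\min\{1,\sqrt{(d+\Lambda(t))/m}\}\big)$. In particular, VC classes are learnable to arbitrary accuracy if and only if $\alpha\le1$.
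\end{informal}

The upper bounds come from a reduction that does not involve the class (Theorem~\ref{thm:transfer}). If the examples are put in random order, then any guarantee that holds for i.i.d.~data at confidence $1-e^{-C\Lambda(t)}$ holds for the dependent data at confidence $1-e^{-t}$, with the same sample size.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:examples} gives two examples. Section~\ref{sec:learn} states the minimax rate and proves the lower bound. Section~\ref{sec:uc} states the uniform convergence theorem and the reduction, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:comparison} compares the bounds with earlier ones.

\subsection{Related Work}\label{sec:related}

Bounds for mixing time series \citep{Yu,MR} replace the sample size by a number of nearly independent blocks. The works closest to ours are those of \citet{DDDJ}, whose model we use, and \citet{CLW}. We return to both in Section~\ref{sec:comparison}.

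The idea that a randomly ordered sample can be close to an i.i.d.~sample appears in \citet{TP} and \citet{HN}. They prove divergence bounds that do not grow with $m$ for \emph{independent} observations with \emph{different} marginals, using anti-concentration of histograms and estimates of permanents, respectively. Privacy amplification by shuffling \citep{EFMRTT} is a related effect. Our observations are dependent, and near the threshold the divergence does grow with $m$, so we need its order of growth and its tail. We obtain these from an identity for one held-out example (Lemma~\ref{lem:heldout}).

Several of the other ingredients are known. Our concentration lemma combines the exchangeable-pair method of \citet{Chatterjee} with the cubic drift that governs Glauber dynamics in the critical Curie--Weiss model \citep{LLP}. For the magnetization of that model, the scale $m^{-1/4}$ and the corresponding tails are in \citet{EN} and \citet{CD}. Weighting by an inverse conditional density is a device from Gibbs point processes \citep{SG}. The passage from an entropy inequality to exponential moments is in the spirit of \citet{AMS} and \citet{BG}. The lower bound uses Le Cam's two-point method and the Hubbard--Stratonovich representation.

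\section{Preliminaries}\label{sec:prelim}

\paragraph{Notational Conventions}
Bold letters denote random variables. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_A$ may also depend on a parameter $A$. Examples lie in a standard Borel space $Z=\mathcal X\times\mathcal Y$. For $S=(s_1,\dots,s_m)\in Z^m$, we write $S_{-i}$ and $S_{-i-j}$ for $S$ with the indicated entries deleted. A function on $Z^m$ is \emph{$b$-Lipschitz} if changing one entry changes it by at most $b$. We take $m\ge2$, and assume that suprema over $\cH$ and empirical risk minimizers are measurable.

We use the entropy inequality
\begin{equation}\label{eq:DV}
\EE_Qf\le\KL(Q\|P)+\log\EE_Pe^f
\end{equation}
and the tensorization of entropy for a product measure,
\begin{equation}\label{eq:tensor}
\KL(\nu\|D^m)\le\sum_{i=1}^m\EE_{\rv S\sim\nu}\,\KL\big(\nu(\cdot\mid\rv S_{-i})\,\|\,D\big).
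\end{equation}
Both can be found in \citet[Chapter~4]{BLM}.

\subsection{Learning}

Each $h\in\cH$ has a loss function $\ell_h\colon Z\to[-L,L]$. Let $L_D(h)=\int\ell_h\,dD$ and $L_S(h)=\frac1m\sum_i\ell_h(s_i)$, and put
\[
\Delta(S)=\sup_{h\in\cH}|L_S(h)-L_D(h)|,\qquad
\Delta^*=\EE_{\rv S\sim D^m}\Delta(\rv S),\qquad
\sigma^2=\sup_{h\in\cH}\mathrm{Var}_D(\ell_h).
\]
The Rademacher complexity is $\eRad_S=\EE\sup_h\frac1m\sum_i\rv\epsilon_i\ell_h(s_i)$, with independent uniform signs $\rv\epsilon_i$, and $\Rad_\mu$ is its mean over $\rv S\sim\mu$. It is at most $\sqrt{\pi/2}$ times the Gaussian complexity. We need the following facts about i.i.d.~samples $\rv S\sim D^m$.
\begin{enumerate}
\item[(F1)] If $\Phi$ is $(2L/m)$-Lipschitz, then $\log\EE e^{\lambda(\Phi-\EE\Phi)}\le\lambda^2L^2/(2m)$ for all real $\lambda$ (McDiarmid).
\item[(F2)] With probability at least $1-e^{-u}$, $\Delta(\rv S)\le\Delta^*+C\sqrt{(\sigma^2+L\Delta^*)u/m}+CLu/m$ (Talagrand, Bousquet).
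\item[(F3)] $\Delta^*\le2\Rad_{D^m}+2L/\sqrt m$, by symmetrization and (F1) for the two one-sided suprema. For a binary class of VC dimension $d\ge1$ and the 0-1 loss, $\Delta^*\le C\sqrt{d/m}$.
\item[(F4)] For such a class, any learner and any $t\ge3$, there is a $D$ under which the excess risk is at least $c\min\{1,\sqrt{(d+t)/m}\}$ with probability greater than $e^{-t}$.
\end{enumerate}
Here the excess risk of $\hat h$ is $L_D(\hat h)-\inf_{h\in\cH}L_D(h)$. For (F1)--(F3) see \citet[Chapters~6 and 11--13]{BLM}. Fact (F4) is the classical agnostic lower bound \citep[Chapter~5]{AB}. In this exact form it is the case $a=0$ of \citet[Theorem~1.2]{CLW}.

\subsection{Weakly dependent distributions}

\begin{definition}[Log-coefficient; \citealp{DDDJ}]
Let $\mu$ be a law on $Z^m$ with all marginals equal to $D$ and with a positive density $p$ with respect to $D^m$. Set $I_{ii}=0$, and for $i\ne j$ define the log-influence
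\[
I_{ij}=\frac14\sup\log\frac{p(s_i,s_j,S_{-i-j})\,p(s_i',s_j',S_{-i-j})}{p(s_i',s_j,S_{-i-j})\,p(s_i,s_j',S_{-i-j})},
\]
where the supremum is over all arguments. The log-coefficient of $\mu$ is $\max_i\sum_jI_{ij}$. We write $\cM_\alpha(D)$ for the set of such laws with log-coefficient at most $\alpha<\infty$.
\end{definition}

The matrix $(I_{ij})$ is symmetric and nonnegative. It does not change when $p$ is multiplied by functions of single entries, so taking $D^m$ as the reference measure loses no generality. Since the $I_{ij}$ are finite, $p$ is a product of one-variable functions up to a factor bounded above and below. All conditional densities are therefore defined everywhere by the usual quotients. After discarding a null subset of $Z$, every one-site marginal density is identically $1$.

Let $q_i(z\mid S)$ be the conditional density of $\rv s_i$ at $z$ given $\rv S_{-i}=S_{-i}$, and let $q_{ij}(z\mid S)$ be the conditional density of $\rv s_i$ at $z$ given only $\rv S_{-i-j}=S_{-i-j}$. Both are taken with respect to $D$. The \emph{Dobrushin coefficient} is defined like the log-coefficient, with $I_{ij}$ replaced by the largest total variation distance by which a change of $s_j$ moves $q_i(\cdot\mid S)$. The next lemma, which is standard, shows in particular that it is at most the log-coefficient.

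\begin{lemma}\label{lem:basic}
Let $\mu\in\cM_\alpha(D)$ and $B=e^{4\alpha}$.
\begin{enumerate}
\item If $S,S'$ agree outside $E\subseteq[m]$ and $\eta=\sum_{j\in E}I_{ij}$, then
\[
\left|\log\frac{q_i(z\mid S)}{q_i(z\mid S')}\right|\le4\eta,\qquad
d_{TV}\big(q_i(\cdot\mid S),q_i(\cdot\mid S')\big)\le\tanh\eta.
\]
\item The densities $q_i$ and $q_{ij}$ take values in $[1/B,B]$, and $|\log(q_{ij}/q_i)|\le4I_{ij}$. Also $p\le B^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l$ and $u$ be the infimum and supremum over $z$ of the ratio in part~1. Changing one entry at a time gives $u/l\le e^{4\eta}$. Both densities integrate to one, so $l\le1\le u$, which gives the first bound. If $l<u$, bounding $(x-1)_+$ by its chord on $[l,u]$ gives
\[
d_{TV}\le\frac{(u-1)(1-l)}{u-l}\le\frac{\sqrt{u/l}-1}{\sqrt{u/l}+1}\le\tanh\eta,
\]
where the middle step maximizes over $l$ with $u/l$ fixed.

The density of $\rv s_i$ at $z$, given any set of other entries, is an average of $q_i(z\mid S')$ over configurations $S'$ that agree with $S$ on that set. For the empty set this average is $1$, so $q_i\in[1/B,B]$ by part~1. The bounds on $q_{ij}$ follow by averaging over $s_j$, and the bound on $p$ follows from the chain rule.
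\end{proof}

\section{Motivation and examples}\label{sec:examples}

\paragraph{Peer pressure.}
Let $D$ have a uniform label $y\in\{-1,1\}$ and arbitrary features, and let $p(S)\propto\exp(\frac\alpha m\sum_{i<j}y_iy_j)$. Each person is thus drawn towards the average opinion, as in the Curie--Weiss model. By symmetry all marginals equal $D$, and $I_{ij}=\alpha/m$. At $\alpha=1$ and for even $m$, the Dobrushin coefficient is $a=(m-1)\tanh(1/m)$. The effective sample size $(1-a)m$ is then less than $2$, and bounds based on it say nothing. Yet dependence affects only one number here, the average label. One should expect to pay for that number once, however rich the class is. Theorem~\ref{thm:main} confirms this for every law in $\cM_\alpha(D)$, including laws with no evident low-dimensional structure.

\paragraph{Copying.}
Let the features be uniform on $[d]$, let the label be constant, and let $\cH$ contain all binary functions on $[d]$. Draw the sample in independent pairs, in which the second example copies the first with probability $a\in(0,1)$ and is fresh otherwise. The Dobrushin coefficient is $a$. The gap $\Delta(\rv S)$ is the total variation distance between the empirical distribution and $D$, and the variance of each cell count is inflated by $1+a$. By the central limit theorem,
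\[
\lim_{m\to\infty}\sqrt m\,\big(\EE\Delta(\rv S)-\Delta^*\big)=\big(\sqrt{1+a}-1\big)\sqrt{(d-1)/(2\pi)}.
\]
This is unbounded in $d$. Dobrushin's condition alone therefore does not give an additive cost, however small $a$ is.

\section{Agnostic Learnability through the Critical Temperature}\label{sec:learn}

In this section $\cH$ is a binary class of VC dimension $d\ge1$, with the 0-1 loss.

\begin{theorem}[Minimax Agnostic Rate]\label{thm:minimax}
Let $\alpha\ge0$, $3\le t\le m$ and $\ve_*=\min\{1,\sqrt{(d+\Lambda(t))/m}\}$.
\begin{enumerate}
\item For every $D$ and $\mu\in\cM_\alpha(D)$, empirical risk minimization has excess risk at most $C\ve_*$ with probability at least $1-e^{-t}$.
\item For every learner there are $D$ and $\mu\in\cM_\alpha(D)$ under which its excess risk is at least $c\ve_*$ with probability greater than $e^{-t}$. The learner may be randomized and improper, and may use the order of the examples.
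\end{enumerate}
\end{theorem}

Solving for $m$, and using (F4) when $m<t$, gives the sample complexity.

\begin{corollary}\label{cor:sample}
For $0\le\alpha\le1$, $\ve\le c$ and $\delta\le e^{-3}$, the agnostic sample complexity of $\cH$ is
\[
\Theta\left(\frac d{\ve^2}+\frac{\log(1/\delta)}{\ve^2\max\{1-\alpha,\ \ve^2\}}\right),
\]
with universal constants.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The excess risk of an empirical risk minimizer is at most $2\Delta(\rv S)$, so part~1 follows from Theorem~\ref{thm:main} below and (F3).

For part~2, by (F4) it suffices to prove the lower bound $c\min\{1,R\}$, where $R=\sqrt{\Lambda(t)/m}$. If $\alpha<1/2$, then $\Lambda(t)\le2t$ and (F4) gives this too. The case $\alpha>2$ follows from the case $\alpha=2$, in which $R\ge1$. So assume $1/2\le\alpha\le2$, and note that $R\le\sqrt2$.

\smallskip\noindent\emph{The hard instances.}
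Let every feature equal a point $x_0$ at which $\cH$ realizes both labels $\pm1$. For $b\in\mathbb R$, draw a real variable $\rv\theta$ from the density
\[
\pi_b(\theta)\propto e^{-mU(\theta)+b\theta},\qquad U(\theta)=\frac{\theta^2}{2\alpha}-\log\cosh\theta.
\]
Given $\rv\theta$, draw the labels independently with mean $\tanh\rv\theta$. Integrating out $\theta$ shows that the law of the labels is proportional to $\exp(\frac{\alpha}{2m}(b+\sum_iy_i)^2)$. It is exchangeable and has $I_{ij}=\alpha/m$, so it is admissible. Each label has mean $M_b=\EE_{\pi_b}\tanh\rv\theta=-M_{-b}$, and predicting the wrong sign at $x_0$ has excess risk $|M_b|$.

\smallskip\noindent\emph{The law $\pi_0$ reaches distance $R/2$.}
We claim that
\begin{equation}\label{eq:barrier}
m\int_0^R(U'(\theta))_+\,d\theta\le2t.
\end{equation}
For $\theta\ge0$ we have $U'(\theta)\le(1/\alpha-1)\theta+\theta^3/3$. If $\alpha\le1$, the integral is at most $(1-\alpha)R^2+R^4/12$, and both $(1-\alpha)R^2$ and $R^4$ are at most $t/m$. If $\alpha>1$, then $U'(\theta)\le\theta\,(\theta^2/3-(\alpha-1)/2)$, so the integral vanishes unless $R^2>\frac32(\alpha-1)$. In that case $R^2=\sqrt{t/m}+\alpha-1$ gives $R^2\le3\sqrt{t/m}$, and the integral is at most $R^4/12\le t/m$. This proves \eqref{eq:barrier}.

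It follows that $\pi_0([R/2,R])\ge e^{-2t}\pi_0([0,R/2])$. Since $\pi_0$ is symmetric, $\pi_0([R/2,\infty))\ge e^{-2t}/4$.

\smallskip\noindent\emph{Choice of $b$.}
The function $\Psi(b)=\log\EE_{\pi_0}e^{b\rv\theta}$ is even, continuous and unbounded, and $\Psi(0)=0$. Choose $b>0$ with $\Psi(b)=t/4$. Then $t/4\ge bR/2-2t-\log4$, so $b\le6t/R$. Under $\pi_b$, the event $b|\rv\theta|\le t/8$ has probability at most $e^{t/8-\Psi(b)}=e^{-t/8}$, and given $|\rv\theta|$ the sign of $\rv\theta$ has mean $\tanh(b|\rv\theta|)$. Hence
\[
M_b=\EE_{\pi_b}\big[\tanh|\rv\theta|\,\tanh(b|\rv\theta|)\big]\ge(1-e^{-t/8})\tanh(R/48)\tanh(t/8)\ge cR.
\]

\smallskip\noindent\emph{Testing $b$ against $-b$.}
In both instances, the learner's prediction at $x_0$ is generated from $\rv\theta$ by the same random map. Its two error probabilities therefore sum to at least
\[
\int\min\{\pi_b,\pi_{-b}\}\ge\frac12\left(\int\sqrt{\pi_b\pi_{-b}}\right)^2=\frac12e^{-2\Psi(b)}=\frac12e^{-t/2}.
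\]
One of them is at least $e^{-t/2}/4$, which exceeds $e^{-t}$ for $t\ge3$.
\end{proof}

\section{Uniform Convergence at an Additive Cost}\label{sec:uc}

We now allow any hypothesis class with losses in $[-L,L]$.

\begin{theorem}\label{thm:main}
Let $\alpha\ge0$, $\mu\in\cM_\alpha(D)$ and $\rv S\sim\mu$. Then
\begin{equation}\label{eq:mean}
\big|\EE\Delta(\rv S)-\Delta^*\big|\le C\alpha L\sqrt{\Lambda(1)/m}.
\end{equation}
For $1\le t\le m$, the following hold together with probability at least $1-e^{-t}$:
\begin{align}
|\Delta(\rv S)-\Delta^*|&\le CL\sqrt{\Lambda(t)/m},\label{eq:tail}\\
\Delta(\rv S)&\le\Delta^*+C\sqrt{(\sigma^2+L\Delta^*)\Lambda(t)/m}+CL\Lambda(t)/m,\label{eq:var}\\
\Delta(\rv S)&\le2\min\{\eRad_{\rv S},\Rad_\mu\}+CL\sqrt{\Lambda(t)/m}.\label{eq:rad}
\end{align}
The constant $C$ is universal. In particular, it does not depend on $\alpha$.
\end{theorem}

For $\alpha<1/2$ we have $\Lambda(t)\le2t$. Thus \eqref{eq:rad} gives the bound of \citet[Theorem~5.3]{DDDJ} with the Rademacher complexity in place of the Gaussian one, and with the i.i.d.~constant $2$.

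The order of the additive term is optimal until it reaches the trivial value $L$. Indeed, the class of the two constant classifiers has $\Delta^*\le1/\sqrt m$. By Theorem~\ref{thm:minimax}, applied to empirical risk minimization, some admissible law gives it a gap of at least $c\min\{1,\sqrt{\Lambda(t)/m}\}$ with probability greater than $e^{-t}$, for any $3\le t\le m$.

Theorem~\ref{thm:main} follows from a statement about the sample alone. Let $\bmu$ be the law of $\rv S\sim\mu$ after its entries are permuted uniformly at random, and let $\rho=d\bmu/dD^m$.

\begin{theorem}[Reduction to Independent Data]\label{thm:transfer}
There is a universal $C_0$ such that for all $\alpha\ge0$, $\mu\in\cM_\alpha(D)$ and $1\le t\le m$,
\begin{equation}\label{eq:div}
\KL(\bmu\|D^m)\le C_0\alpha^2\Lambda(1),\qquad
\bmu\{\log\rho>C_0\Lambda(t)\}\le e^{-t}/2.
\end{equation}
Consequently, with $C_1=C_0+2$, every measurable $\varphi\colon Z^m\to[0,1]$ satisfies
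\begin{equation}\label{eq:transfer}
\EE_{D^m}\varphi\le e^{-C_1\Lambda(t)}\quad\Longrightarrow\quad\EE_{\bmu}\varphi\le e^{-t}.
\end{equation}
\end{theorem}

Taking $\varphi(S)$ to be the probability that an algorithm fails on input $S$ gives the next corollary. It needs neither bounded losses nor uniform convergence.

\begin{corollary}\label{cor:blackbox}
Suppose that for every $u\ge1$ an algorithm has error at most $\ve(u)$ with probability at least $1-e^{-u}$ on $m$ i.i.d.~examples from $D$. On a randomly permuted sample from any $\mu\in\cM_\alpha(D)$, it has error at most $\ve(C_1\Lambda(t))$ with probability at least $1-e^{-t}$, for $1\le t\le m$.
\end{corollary}

A particular law may be better behaved than its log-coefficient suggests. Our method gives an additive cost for such laws too.

\begin{theorem}\label{thm:dob}
Suppose that $\mu\in\cM_\alpha(D)$ with $\alpha\le A$, and that its Dobrushin coefficient is at most $a<1$. Then Theorems~\ref{thm:main} and~\ref{thm:transfer} hold with $t/(1-a)$ in place of $\Lambda(t)$, and with constants that depend only on $A$.
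\end{theorem}

\section{Proofs for Section~\ref{sec:uc}}\label{sec:proofs}

The proof has three steps. Section~\ref{sec:conc} proves a concentration inequality that remains valid through $\alpha=1$. Section~\ref{sec:heldout} bounds what the other examples reveal about the last example of the permuted sample, in terms of centered Lipschitz functions of the original sample. Section~\ref{sec:entropy} turns this into a tail bound for $\log\rho$. Section~\ref{sec:finish} assembles the steps. Throughout, $\mu\in\cM_\alpha(D)$. We assume $\alpha>0$, since otherwise $\mu=D^m$.

\subsection{Concentration through the critical temperature}\label{sec:conc}

\begin{definition}
For $\kappa,\tau\ge1$, the law $\mu$ is \emph{$(\kappa,\tau)$-concentrated} if
\[
\EE_Qf^2\le m\big(\kappa+\tau\,\KL(Q\|\mu)\big)
\]
for every $1$-Lipschitz $f$ with $\EE_\mu f=0$ and every probability measure $Q\ll\mu$.
\end{definition}

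\begin{lemma}\label{lem:conc}
If $\alpha<1$, then $\mu$ is $\big(\frac C{1-\alpha},\frac C{1-\alpha}\big)$-concentrated. If $T\ge1$ and $(\alpha-1)T\le1$, then $\mu$ is $\big(C(T+m/T),\,CT\big)$-concentrated.
\end{lemma}

\begin{proof}
Let $K$ be the Gibbs sampler, which resamples a uniformly chosen entry $i$ from $q_i$. It is reversible with respect to $\mu$. Couple two copies by choosing the same $i$ and coupling the updates maximally. Suppose that they currently disagree on a set $E$ of size $mx$. By Lemma~\ref{lem:basic}, the concavity of $\tanh$ and the symmetry of $(I_{ij})$, the updated entries disagree with probability at most
\[
\frac1m\sum_i\tanh\Big(\sum_{j\in E}I_{ij}\Big)\le\tanh(\alpha x).
\]
So the expected fraction of disagreements after one step is at most
\[
\phi(x)=x+\frac{\tanh(\alpha x)-x}{m}.
\]
The map $\phi\colon[0,1]\to[0,1]$ is increasing and concave, so by Jensen's inequality this bound can be iterated. Also $\phi(x)\le\gamma x$ for $\gamma=1+(\alpha-1)/m$. Put $x_0=1$ and $x_{k+1}=\phi(x_k)$, which is a nonincreasing sequence. For a centered $1$-Lipschitz $f$, we conclude that $K^kf$ is $\gamma^k$-Lipschitz and that $\|K^kf\|_\infty\le mx_k$.

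Let $\rv S\sim\mu$, and let $\rv S'$ be obtained from $\rv S$ by one step of $K$. For $\lambda\ge0$, reversibility and the inequality $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ give
\begin{align*}
\EE_\mu\big[(K^kf-K^{k+1}f)e^{\lambda f}\big]
&=\tfrac12\EE\big[(K^kf(\rv S)-K^kf(\rv S'))(e^{\lambda f(\rv S)}-e^{\lambda f(\rv S')})\big]\\
&\le\tfrac12\lambda\gamma^k\,\EE_\mu e^{\lambda f}.
\end{align*}
Fix $N\ge1$ and put $\Gamma=\sum_{k<N}\gamma^k$. Summing over $k<N$ gives $\EE_\mu[fe^{\lambda f}]\le(mx_N+\lambda\Gamma/2)\EE_\mu e^{\lambda f}$. Integrating in $\lambda$, and treating $-f$ in the same way, we get
\begin{equation}\label{eq:mgf}
\log\EE_\mu e^{\lambda f}\le|\lambda|mx_N+\lambda^2\Gamma/4\qquad(\lambda\in\mathbb R).
\end{equation}
Take $\lambda=\rv g/\sqrt{2\Gamma}$ for a standard Gaussian $\rv g$, and average. Using $|g|y\le g^2/4+y^2$ and $\EE e^{3\rv g^2/8}=2$, we obtain $\EE_\mu e^{f^2/(4\Gamma)}\le2e^{m^2x_N^2/(2\Gamma)}$. By \eqref{eq:DV},
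\begin{equation}\label{eq:square}
\EE_Qf^2\le4\Gamma\big(\KL(Q\|\mu)+\log2\big)+2m^2x_N^2.
\end{equation}
If $\alpha<1$, let $N\to\infty$. Then $x_N\le\gamma^N\to0$ and $\Gamma\le m/(1-\alpha)$, which proves the first claim.

For the second claim take $N=\lceil mT\rceil$. Then $\gamma^k\le e$ for $k<N$, so $\Gamma\le6mT$. By \eqref{eq:square} it remains to show that $x_N^2\le10/T$. On $[0,1]$,
\[
\tanh(\alpha x)\le\tanh x+(\alpha-1)_+x\le x-x^3/5+x/T.
\]
Suppose that $x_N^2>10/T$. Then $x_k^2>10/T$ for all $k<N$, so $x_{k+1}\le x_k(1-x_k^2/(10m))$, and hence $x_{k+1}^{-2}\ge x_k^{-2}+1/(5m)$. Summing gives $x_N^2\le5/T$, a contradiction.
\end{proof}

\subsection{The law of a held-out example}\label{sec:heldout}

Draw $\rv S\sim\mu$ and permute it uniformly at random. Let $\rv J$ be the original index of the last entry, and let $\rv W\in Z^{m-1}$ list the other entries in their permuted order. Write $r(z\mid W)$ for the conditional density of the last entry given $\rv W=W$. Conditioning first on the permutation and on $\rv S_{-\rv J}$ gives
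\begin{equation}\label{eq:r}
r(z\mid\rv W)=\EE\big[q_{\rv J}(z\mid\rv S)\bigm|\rv W\big]\in[1/B,B].
\end{equation}
Here and below, such statements hold almost surely for $D$-almost every $z$.

Each $q_i$ may be at a constant distance from $1$. We show that $r$ is much closer to $1$. The reason is that $\rv W$ does not reveal which position is vacant: moving the example at position $j$ into a vacant position $i$ leaves the unordered sample unchanged.

\begin{lemma}\label{lem:heldout}
Let $\alpha\le A$. There are $1$-Lipschitz functions $f_*$ and $f_z$, $z\in Z$, all centered under $\mu$, such that
\[
|r(z\mid\rv W)-1|\le\frac{C_A\alpha}{m}\,\EE\big[1+|f_*(\rv S)|+|f_z(\rv S)|\bigm|\rv W\big].
\]
\end{lemma}

\begin{proof}
Fix $z$, and define the following functions of $S$:
\[
u_i=q_i(z\mid S)-1,\qquad u_{ij}=q_{ij}(z\mid S)-1,\qquad
v_j=\frac1{q_j(s_j\mid S)},\qquad v_{ji}=\frac1{q_{ji}(s_j\mid S)}.
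\]
Let $G$ be a bounded symmetric function on $Z^{m-1}$, and let $\bar G$ be the function on $Z^{m-2}$ obtained by integrating one argument against $D$. For $i\ne j$, the difference $u_{ij}-u_{ji}$ depends only on $S_{-i-j}$. Given $\rv S_{-i-j}$, the weight $v_{ji}$ cancels the conditional density of $\rv s_j$. Therefore
\[
\EE\big[G(\rv S_{-i})(u_{ij}-u_{ji})v_{ji}\big]=\EE\big[\bar G(\rv S_{-i-j})(u_{ij}-u_{ji})\big].
\]
The right side changes sign when $i$ and $j$ are exchanged, so its sum over ordered pairs is zero. Now $\rv J$ is uniform and independent of $\rv S$, and given $(\rv J,\rv S)$ the vector $\rv W$ is a uniform ordering of $\rv S_{-\rv J}$. Any test function of $\rv W$ may thus be replaced by its symmetrization, and we have shown that
\begin{equation}\label{eq:swap}
\EE\Big[\sum_{j\ne\rv J}(u_{\rv Jj}-u_{j\rv J})\,v_{j\rv J}\Bigm|\rv W\Big]=0.
\end{equation}

By Lemma~\ref{lem:basic}, all the $u$'s and $v$'s are bounded by $B$ in absolute value, and $|u_{ij}-u_i|$, $|u_{ji}-u_j|$ and $|v_{ji}-v_j|$ are at most $4BI_{ij}$. So for every $i$,
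\begin{equation}\label{eq:replace}
\Big|\sum_{j\ne i}(u_{ij}-u_{ji})v_{ji}-\sum_{j=1}^m(u_i-u_j)v_j\Big|\le C_A\sum_jI_{ij}\le C_A\alpha.
\end{equation}
The second sum equals $mu_i+u_iF_*-F_z$, where
\[
F_*=\sum_j(v_j-1),\qquad F_z=\sum_ju_jv_j.
\]
By \eqref{eq:r}, $\EE[u_{\rv J}\mid\rv W]=r(z\mid\rv W)-1$. Hence \eqref{eq:swap} and \eqref{eq:replace} give
\[
m\,|r(z\mid\rv W)-1|\le C_A\alpha+\EE\big[B|F_*|+|F_z|\bigm|\rv W\big].
\]

It remains to check that $F_*$ and $F_z$ are centered and $C_A\alpha$-Lipschitz, and to rescale them. We have $\EE[v_j\mid\rv S_{-j}]=1$. The function $u_j$ depends only on $S_{-j}$, and it has mean zero because $\rv s_j\sim D$. So both sums are centered. Changing $s_k$ leaves $u_k$ fixed and changes $v_k$ by at most $B-1/B\le C_A\alpha$. For $j\ne k$, it changes $u_j$ and $v_j$ by at most $4BI_{jk}$. Since $\sum_jI_{jk}\le\alpha$, the Lipschitz bound follows.
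\end{proof}

\subsection{From one example to the whole sample}\label{sec:entropy}

\begin{lemma}\label{lem:entropy}
Let $\alpha\le A$, and suppose that $\mu$ is $(\kappa,\tau)$-concentrated. Then for all $u>0$,
\[
\KL(\bmu\|D^m)\le C_A\alpha^2\kappa,\qquad
\bmu\{\log\rho>C_A(\kappa+\tau u)\}\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Put $V(W)=m\int(r(z\mid W)-1)^2\,D(dz)$. By Lemma~\ref{lem:heldout} and Jensen's inequality,
\begin{equation}\label{eq:Vpoint}
V(\rv W)\le\frac{C_A\alpha^2}{m}\,\EE\Big[1+f_*(\rv S)^2+\int f_z(\rv S)^2\,D(dz)\Bigm|\rv W\Big].
\end{equation}
Let $\nu\ll\bmu$ be a probability measure. Let $\xi(W)$ be the density of its first $m-1$ entries with respect to their law under $\bmu$. Reweight the joint law of $\rv S$ and the permutation by $\xi(\rv W)$, and let $Q$ be the resulting law of $\rv S$. Two applications of data processing give $\KL(Q\|\mu)\le\EE[\xi\log\xi]\le\KL(\nu\|\bmu)$. Multiply \eqref{eq:Vpoint} by $\xi(\rv W)$, take expectations, and apply the concentration hypothesis to $f_*$ and to each $f_z$. This yields
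\begin{equation}\label{eq:V}
\EE_\nu V\le C_A\alpha^2\big(\kappa+\tau\,\KL(\nu\|\bmu)\big).
\end{equation}

For $0\le\lambda\le1$, let $\psi(\lambda)=\log\int\rho^{1+\lambda}\,dD^m$, and let $\nu_\lambda$ have density $\rho^{1+\lambda}e^{-\psi(\lambda)}$ with respect to $D^m$. All divergences below are finite, since $0<\rho\le B^m$. The law $\nu_\lambda$ is exchangeable, and its last entry has conditional density $r^{1+\lambda}/\int r^{1+\lambda}\,dD$. Moreover $\int r^{1+\lambda}\,dD\ge1$ and $|r^{1+\lambda}-1|\le2B|r-1|$. By \eqref{eq:tensor} and the inequality $\KL\le\chi^2$,
\[
\KL(\nu_\lambda\|D^m)\le m\,\EE_{\nu_\lambda}\frac{\mathrm{Var}_D(r^{1+\lambda})}{(\int r^{1+\lambda}\,dD)^2}\le4B^2\,\EE_{\nu_\lambda}V.
\]
Together with \eqref{eq:V}, this gives
\begin{equation}\label{eq:self}
\KL(\nu_\lambda\|D^m)\le C_A\alpha^2\big(\kappa+\tau\,\KL(\nu_\lambda\|\bmu)\big).
\end{equation}
Since $\nu_0=\bmu$, the case $\lambda=0$ is the first claim.

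For the second claim, let $H=\max\{1,C_AA^2\}$ with $C_A$ as in \eqref{eq:self}, and take $\lambda=1/(H\tau)\le1$. By definition,
\[
\KL(\nu_\lambda\|D^m)=(1+\lambda)\EE_{\nu_\lambda}\log\rho-\psi(\lambda),\qquad
\KL(\nu_\lambda\|\bmu)=\lambda\,\EE_{\nu_\lambda}\log\rho-\psi(\lambda).
\]
Eliminating the expectation and using \eqref{eq:self},
\begin{align*}
\psi(\lambda)&=\lambda\,\KL(\nu_\lambda\|D^m)-(1+\lambda)\KL(\nu_\lambda\|\bmu)\\
&\le\lambda H\kappa+(\lambda H\tau-1-\lambda)\KL(\nu_\lambda\|\bmu)\le\lambda H\kappa.
\end{align*}
Since $e^{\psi(\lambda)}=\EE_{\bmu}\rho^\lambda$, Markov's inequality gives $\bmu\{\log\rho>H\kappa+H\tau u\}\le e^{-u}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:transfer} and~\ref{thm:dob}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
If $\alpha>2$, then $\log\rho\le4\alpha m\le8\Lambda(1)$ everywhere, and \eqref{eq:div} follows. Let $\alpha\le2$. The number
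\[
T=\min\big\{\sqrt{m/t},\ 1/(\alpha-1)_+\big\}
\]
is admissible in Lemma~\ref{lem:conc}. It gives a pair $(\kappa,\tau)$ with
\[
\kappa+\tau t\le C(Tt+m/T)\le C\big(\sqrt{mt}+m(\alpha-1)_+\big).
\]
If $\alpha<1$, the lemma also gives a pair with $\kappa+\tau t\le Ct/(1-\alpha)$. So in all cases $\mu$ is $(\kappa,\tau)$-concentrated for a pair with $\kappa+\tau t\le C\Lambda(t)$. Apply Lemma~\ref{lem:entropy} with $A=2$. Taking $t=1$ gives the first part of \eqref{eq:div}, and taking $u=2t$ gives the second.

Finally, split according to whether $\log\rho\le C_0\Lambda(t)$. Under the hypothesis of \eqref{eq:transfer},
\[
\EE_{\bmu}\varphi\le e^{C_0\Lambda(t)}\EE_{D^m}\varphi+e^{-t}/2\le e^{-2\Lambda(t)}+e^{-t}/2\le e^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\alpha\le2$, since otherwise $\Lambda(t)\ge m$ and the claims are trivial. Let $\Phi(S)$ be either $\Delta(S)$ or $\eRad_S$. It is symmetric, so it has the same law under $\mu$ and $\bmu$. It is also $(2L/m)$-Lipschitz. Apply \eqref{eq:DV} to $\pm\lambda(\Phi-\EE_{D^m}\Phi)$, use (F1), and optimize over $\lambda>0$. With \eqref{eq:div}, this gives
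\begin{equation}\label{eq:means}
|\EE_\mu\Phi-\EE_{D^m}\Phi|\le L\sqrt{2\,\KL(\bmu\|D^m)/m}\le C\alpha L\sqrt{\Lambda(1)/m},
\end{equation}
which includes \eqref{eq:mean}.

Consider the symmetric event that \eqref{eq:tail} and \eqref{eq:var} hold and that $|\eRad_S-\Rad_{D^m}|\le CL\sqrt{\Lambda(t)/m}$. For $C$ large enough, (F1) and (F2) show that it fails under $D^m$ with probability at most $e^{-C_1\Lambda(t)}$. By \eqref{eq:transfer}, it fails under $\mu$ with probability at most $e^{-t}$. On this event, \eqref{eq:rad} follows from (F3) and from \eqref{eq:means} with $\Phi=\eRad$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dob}]
When the Dobrushin coefficient is at most $a<1$, every centered $1$-Lipschitz $f$ satisfies $\log\EE_\mu e^{\lambda f}\le\lambda^2m/(8(1-a))$ for all real $\lambda$ \citep[Lemma~3.1]{CLW}. This is \eqref{eq:mgf} with $x_N$ replaced by $0$ and with $\Gamma=m/(2(1-a))$. By \eqref{eq:square}, $\mu$ is $\big(\frac2{1-a},\frac2{1-a}\big)$-concentrated. Lemma~\ref{lem:entropy} now gives \eqref{eq:div} with $t/(1-a)$ in place of $\Lambda(t)$ and with $C_0$ depending on $A$. The deductions from \eqref{eq:div} in the two proofs above use only that $\Lambda(t)\ge\max\{t,\Lambda(1)\}$ and that $\alpha$ is bounded, so they apply here too.
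\end{proof}

\section{Comparison to Related Work on Dobrushin's Condition}\label{sec:comparison}

The table lists the sample complexity bounds for a class of VC dimension $d$ when the log-coefficient is at most $\alpha$. Universal constants are omitted, and $t=\log(1/\delta)$.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\hline
Source & Range & Sample complexity\\
\hline
\citet{DDDJ} & $\alpha<1/2$ & $\dfrac{d}{(1-2\alpha)\ve^2}+\dfrac t{\ve^2}$\\
\citet{CLW} & $\alpha<1$ & $\dfrac{d+t}{(1-\alpha)\ve^2}$\\
Corollary~\ref{cor:sample} (optimal) & $\alpha\le1$ & $\dfrac d{\ve^2}+\dfrac{t}{\ve^2\max\{1-\alpha,\ve^2\}}$\\[1ex]
\hline
\end{tabular}
\end{center}

At constant confidence, the last row improves on the second by a factor of order at least $\min\{d,1/(1-\alpha)\}$. Once $d\ge t/\ve^2$, the i.i.d.~sample complexity suffices, up to a universal constant, for all $\alpha\le1$. Theorem~\ref{thm:main} also applies to arbitrary bounded loss classes and identifies the leading constant: $\EE\Delta(\rv S)=(1+o(1))\Delta^*$ along any sequence of problems with $\alpha\le1$ and $L\sqrt{\Lambda(1)/m}=o(\Delta^*)$.

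The earlier results cover two settings that ours do not. \citet{CLW} need only a bound $a<1$ on the Dobrushin coefficient, and under that weaker hypothesis the rate $(d+t)/((1-a)\ve^2)$ is optimal. Their lower bound uses a P\'olya urn, in which examples copy one another. Theorem~\ref{thm:dob} shows that any fixed bound $A$ on the log-coefficient improves their rate to $O_A\big(d/\ve^2+t/((1-a)\ve^2)\big)$. Also, the expectation bound of \citet[Theorem~5.4]{DDDJ} allows the marginals to differ. Our proof uses the common marginal in Lemmas~\ref{lem:basic} and~\ref{lem:heldout}, and we make no claim without it.

\begin{thebibliography}{99}

\bibitem[Aida et~al.(1994)]{AMS}
S.~Aida, T.~Masuda, and I.~Shigekawa.
Logarithmic Sobolev inequalities and exponential integrability.
\emph{Journal of Functional Analysis}, 126:83--101, 1994.

\bibitem[Anthony and Bartlett(1999)]{AB}
M.~Anthony and P.~L. Bartlett.
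\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem[Bobkov and G\"otze(1999)]{BG}
S.~G. Bobkov and F.~G\"otze.
Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
\emph{Journal of Functional Analysis}, 163:1--28, 1999.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Chatterjee(2005)]{Chatterjee}
S.~Chatterjee.
\emph{Concentration Inequalities with Exchangeable Pairs}.
PhD thesis, Stanford University, 2005. arXiv:math/0507526.

\bibitem[Chatterjee and Dey(2010)]{CD}
S.~Chatterjee and P.~S. Dey.
Applications of Stein's method for concentration inequalities.
\emph{Annals of Probability}, 38:2443--2485, 2010.

\bibitem[Chen et~al.(2026)]{CLW}
Z.~Chen, Y.~Liang, and X.~Wang.
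Uniform convergence and optimal agnostic learning under Dobrushin dependence.
arXiv:2612.24970, 2026.

\bibitem[Dagan et~al.(2019)]{DDDJ}
Y.~Dagan, C.~Daskalakis, N.~Dikkala, and S.~Jayanti.
Learning from weakly dependent data under Dobrushin's condition.
In \emph{Conference on Learning Theory}, 2019. Numbering follows arXiv:1906.09247.

\bibitem[Ellis and Newman(1978)]{EN}
R.~S. Ellis and C.~M. Newman.
Limit theorems for sums of dependent random variables occurring in statistical mechanics.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 44:117--139, 1978.

\bibitem[Erlingsson et~al.(2019)]{EFMRTT}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via anonymity.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem[Han and Niles-Weed(2024)]{HN}
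Y.~Han and J.~Niles-Weed.
Approximate independence of permutation mixtures.
arXiv:2408.09341, 2024.

\bibitem[Levin et~al.(2010)]{LLP}
D.~A. Levin, M.~J. Luczak, and Y.~Peres.
Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability.
\emph{Probability Theory and Related Fields}, 146:223--265, 2010.

\bibitem[Mohri and Rostamizadeh(2009)]{MR}
M.~Mohri and A.~Rostamizadeh.
Rademacher complexity bounds for non-i.i.d.~processes.
In \emph{Advances in Neural Information Processing Systems}, pages 1097--1104, 2009.

\bibitem[Stoyan and Grabarnik(1991)]{SG}
D.~Stoyan and P.~Grabarnik.
Second-order characteristics for stochastic structures connected with Gibbs point processes.
\emph{Mathematische Nachrichten}, 151:95--100, 1991.

\bibitem[Tang and Polyanskiy(2023)]{TP}
J.~Tang and Y.~Polyanskiy.
Capacity of noisy permutation channels.
\emph{IEEE Transactions on Information Theory}, 69, 2023.

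\bibitem[Yu(1994)]{Yu}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Annals of Probability}, 22:94--116, 1994.

\end{thebibliography}
\end{document}
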